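# How Many Intervals Does the Ideal Rejection Region Need in a Location Family?

Claude

*Autonomous unpublished manuscript*

## 1 Main Result

### 1.1 Ideal Procedure

Only location alternatives are considered in this article. A null statistic has a density $f_0$ that is positive, bounded and continuously differentiable on $\mathbb R$. A non-null statistic is a null one plus an independent nonzero effect with distribution $G$. Thus
$$f_1=G*f_0,\qquad h=f_1/f_0,\qquad F=(1-\epsilon)F_0+\epsilon F_1,$$
where $0<\epsilon<1$. We use the same letter for a distribution and its CDF.

The procedure of Benjamini and Hochberg [1995] rejects on a half-line. For $0<q<1$, the manuscript Outline [2011] replaces the half-line by the ideal rejection region
$$R_q(F)=\operatorname{argmax}_R\{F(R):F_0(R)\le qF(R)\}.\tag{1.1}$$
We call a set *feasible* if it meets this constraint. The solution cuts $h$, or equivalently the local fdr, at a threshold (see also Sun and Cai [2007]). To avoid estimating a density, the Outline searches over one or two intervals only. Nothing is lost if the level sets of $h$ have that form, and its theory assumes that they do.

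When is the assumption true? For the half-line the answer is classical: $h$ is monotone for every shift exactly when $\log f_0$ is concave. This excludes the heavy-tailed nulls for which intervals were proposed. We give the corresponding criterion for one interval, and identify exactly the positive effect distributions that preserve it. For bell-shaped nulls, including the Student and stable laws with positive density, we show that $k$ effect sizes produce at most $k$ intervals.

With heavy tails $h$ can return to 1 at both ends of the line, so thresholds above and below 1 behave differently. We say that **$h$ has order $k$** if

- $\{h>c\}$ is a union of at most $k$ intervals for every $c\ge1$, and
- $\{h<c\}$ is a union of at most $k$ intervals for every $c\le1$.

A distribution is *log-concave* if it has a log-concave density or is a point mass.

**Theorem 1** *The following are equivalent.*

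*(a) $h$ has order one whenever $G$ is a point mass.*

*(b) There are $-\infty\le a\le b\le\infty$ such that $\log f_0$ is convex on $(-\infty,a]$, concave on $[a,b]$ and convex on $[b,\infty)$.*

*(c) $h$ has order one whenever $G$ is log-concave and carried by $(0,\infty)$ or by $(-\infty,0)$.*

Passing from a half-line to an interval therefore allows exactly one new feature in the null, namely log-convex tails. Part (c) covers one-sided uniform, exponential and truncated normal effects, among others. Theorem 4 will show that log-concavity of $G$ cannot be relaxed.

### 1.2 Multi-mode

Condition (b) gives no control once there are two effect sizes (see Section 2). For those we need more structure.

A smooth density vanishing at $\pm\infty$ is *bell-shaped* if its $m$-th derivative changes sign exactly $m$ times for every $m$. A density is *weakly bell-shaped* if its convolution with every normal density is bell-shaped. Let $\mathcal B$ be the class of positive, bounded, continuously differentiable, weakly bell-shaped densities.

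The class $\mathcal B$ contains the normal, logistic and Student densities, every stable density that is positive on $\mathbb R$, and the convolutions of these with a normal density (Kwaśnicki [2020], Kwaśnicki and Simon [2022]).

**Theorem 2** *Let $f_0\in\mathcal B$.*

*(a) If $G$ is carried by $k$ points, then $h$ has order $k$.*

*(b) Suppose that $G$ has mean zero, and that its conditional distributions on $(0,\infty)$ and on $(-\infty,0)$ are both log-concave. Then $h$ has order two. Moreover, $\{h<c\}$ is a single interval, possibly empty, for every $c\le1$.*

Taking $k=1$ and applying Theorem 1 gives the following.

**Corollary 1.1** *If $f_0\in\mathcal B$ and $G$ is log-concave and one-sided, then $h$ has order one.*

The bound in (a) does not depend on the sizes, signs or weights of the effects, or on the tail index. Part (b) covers centered normal and Laplace effects, and symmetric effects that are log-concave on each side. For these models it justifies a two-sided search over two intervals.

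### 1.3 Empirical Procedure

Call a set an *arc* if it is an interval or the complement of an interval. These are the intervals of the circle obtained by joining $-\infty$ to $+\infty$. Let $F_n$ be the empirical CDF of $n$ independent observations from $F$, and define
$$\hat R=\operatorname{argmax}\{F_n(R): R\text{ is a union of at most }k\text{ arcs},\ F_0(R)\le qF_n(R)\}.\tag{1.2}$$
Put $\Delta=\max_R\{F(R)-F_0(R)/q\}$. Then $\Delta>0$ exactly when $\sup h>1/q'$, where $q'=q\epsilon/(1-q(1-\epsilon))$ is the constant in the Outline's existence theorem.

**Theorem 3** *Assume that $h$ has order $k$.*

*(a) The region $R_q(F)$ can be chosen as a union of at most $k$ arcs. If $\{h>1\}$ is not feasible, it can be chosen as a union of at most $k$ intervals.*

*(b) Let $0<\delta<1$ and $\eta=k\sqrt{2\log(2/\delta)/n}$, and assume $\eta\le\Delta/6$. With probability at least $1-\delta$,*
$$F(\hat R)\ge\Big(1-\frac{3\eta}{\Delta}\Big)F(R_q(F)),\qquad \frac{F_0(\hat R)}{F(\hat R)}\le q\Big(1+\frac{2\eta}{\Delta}\Big).\tag{1.3}$$

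For fixed $f_0$ and $G$, the set $\{h>1\}$ is infeasible for all small $\epsilon$.

The benchmark in (1.3) is the best of all measurable regions. In the models of Theorems 1 and 2, whenever $\Delta>0$, the empirical CDF alone thus matches the local fdr oracle at rate $n^{-1/2}$. The statement concerns the selected region and does not assert finite-sample FDR control.

### 1.4 Compare to Earlier Work

The optimality results of the Outline and of Zhao [2022] assume that $h$ is unimodal or that the oracle set is an interval. Chen et al. [2018] compare the interval search with BH, in particular in power-law location models, but not with the unrestricted oracle. Chi [2007] builds rejection regions from several intervals. As far as we know, none of these works determines the shape of the oracle region from $f_0$ and $G$.

The classical tool for such questions is total positivity (Karlin and Rubin [1956], Karlin [1968]). It does not apply directly, because a heavy-tailed kernel $f_0(x-\mu)$ is not even totally positive of order two. Unimodal likelihood ratios were studied as an ordering by Whitt [1985]. The equivalence of (a) and (b) in Theorem 1 is elementary. Part (c) and Theorem 4 together parallel the theorem of Ibragimov [1956] on strong unimodality.

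For Student nulls, the bound of $k$ arcs for $k$ effect sizes also follows from the recent theorem of Duan [2026] and Oliveira [2026] on point-charge potentials along a line. Their result even allows unequal scales. It relies on the algebraic form of the Student density, and covers neither general stable laws nor continuous effect distributions.

Our proof of Theorem 2 removes a Pólya frequency factor from $f_0$. This device is due to Simon [2015] and Kwaśnicki [2020], who used it to count zeros of derivatives. The new step is the count for the likelihood ratio after that factor is removed. Theorem 3 is a standard argument once the shape of the region is known.

## 2 More of the Ideal Interval

We now show that three features of the results cannot be improved. The first is the condition on one-sided effects.

**Theorem 4** *Let $G$ be a distribution on $(0,\infty)$. Then $h$ has order one for every $f_0\in\mathcal B$ if and only if $G$ is log-concave.*

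The nulls used to prove necessity are asymmetric.

The second is the number $k$. With fewer arcs, a fixed fraction of the power can be lost.

**Theorem 5** *Let $f_0\in\mathcal B$ satisfy $f_0(x)\sim Cx^{-1-\alpha}$ as $x\to+\infty$, with $C,\alpha>0$. Fix $q$ and $k$. Let $G$ be uniform on $\{T,2T,\dots,kT\}$ and let $\epsilon=T^{-\alpha-1/2}$. As $T\to\infty$,*

*(a) $F_1(R_q(F))\to1$;*

*(b) every feasible union $R$ of $j$ arcs has $F_1(R)\le j/k+o(1)$;*

*(c) every feasible half-line $R=[t,\infty)$ has $F_1(R)=o(1)$.*

The third is that $\mathcal B$ cannot be replaced in Theorem 2 by condition (b) of Theorem 1.

**Example.** Let $\rho=-f_0'/f_0$ be smooth and odd, and let it increase from 0 to 2 on $[0,1]$. After that, let it descend to 1 in $N$ steps, separated by flat stretches, with $\rho'<-4$ somewhere in each step. Then condition (b) holds.

Take $G=(\delta_\mu+\delta_{-\mu})/2$, which meets the hypotheses on $G$ in both parts of Theorem 2. As $\mu\to0$,
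$$\frac{h-1}{\mu^2}\to\frac{\rho^2-\rho'}{2}.$$
The limit is at most 2 on the flat stretches and exceeds $5/2$ somewhere in each step. For small $\mu$, the set $\{h>1+9\mu^2/4\}$ therefore has at least $N$ components.

## 3 Appendix

A function has the *pattern* $(+,-,+)$ on a set if it takes values with these strict signs at three increasing points of the set. Other alternating patterns are defined in the same way. By moving $c$ slightly away from 1, one obtains the following criterion.

**(P)** The function $h$ has order $k$ if and only if $h-c$ has no pattern with $k+1$ plus signs when $c>1$, and none with $k+1$ minus signs when $c<1$.

In particular, order $k$ passes to pointwise limits. We also use that log-concavity is preserved by convolution, restriction to an interval and weak limits (Saumard and Wellner [2014]).

**Proof of Theorem 1:**

Let $\rho=-f_0'/f_0$. Condition (b) says that $\rho$ is nonincreasing up to $a$, nondecreasing on $[a,b]$, and nonincreasing after $b$. Since $f_0$ is positive and integrable, $\rho$ is positive at arbitrarily large $x$ and negative at arbitrarily negative $x$. Clearly (c) implies (a).

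*(a) implies (b).* For $G=\delta_\mu$,
$$\mu^{-1}\log h(x)=\mu^{-1}\int_{x-\mu}^x\rho\ \to\ \rho(x)\qquad\text{as }\mu\downarrow0.$$
If $\rho-\lambda$ had the pattern $(+,-,+)$ for some $\lambda>0$, so would $h-e^{\mu\lambda}$ for small $\mu$. Hence $\{\rho>\lambda\}$ is an interval for every $\lambda\ge0$. Likewise $\{\rho<-\lambda\}$ is an interval.

It follows that $\{\rho<0\}=(-\infty,m_1)$ and $\{\rho>0\}=(m_2,\infty)$ with $m_1\le m_2$. The continuous function $\rho$ is quasi-convex on the first set and quasi-concave on the second. This is (b).

*(b) implies (c).* By reflection, let $G$ be carried by $(0,\infty)$. By weak approximation, we may assume that it has a compactly supported log-concave density $\gamma$.

We need the following standard fact.

**(V)** If $u\ge0$ to the left of a point $y_0$ and $u\le0$ to its right, then $u*\gamma$ does not have the pattern $(-,+)$.

Indeed, write $u*\gamma=P-N$, separating the contributions of $y<y_0$ and $y>y_0$. For $x<x'$ and $y<y'$, log-concavity gives $\gamma(x-y)\gamma(x'-y')\ge\gamma(x-y')\gamma(x'-y)$. Hence $P(x)N(x')\ge N(x)P(x')$, which excludes $P(x)<N(x)$ together with $P(x')>N(x')$.

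Under (b), $\rho<0$ on $(-\infty,a]$ and $\rho>0$ on $[b,\infty)$. Choose $m\in(a,b)$ with $\rho(m)=0$, so that $m$ is a mode of $f_0$. Differentiation gives
$$f_0(x)h'(x)=K(\rho(x),x),\qquad K(\lambda,x)=\int_{-\infty}^x(\lambda-\rho(y))f_0(y)\gamma(x-y)\,dy,\tag{3.1}$$
and $K$ is nondecreasing in $\lambda$.

*Claim 1: $h'$ does not have the pattern $(-,+)$ on $[m,\infty)$.* Suppose that $m\le x<x'$ and $h'(x)<0<h'(x')$. On $[m,b]$ the integrand of $K(\rho(x),x)$ is nonnegative, so $x>b$. Put $\lambda=\rho(x')$. Then $0<\lambda\le\rho(x)$, and so $K(\lambda,x)<0<K(\lambda,x')$.

Let $u(y)=(\lambda-\rho(y))f_0(y)1(y\le x')$. The set $\{y\le x':\rho(y)\ge\lambda\}$ is an interval ending at $x'$, so (V) applies to $u$. But $u*\gamma=K(\lambda,\cdot)$ at $x$ and $x'$, a contradiction.

*Claim 2: $h'$ does not have the pattern $(+,-)$ on $(-\infty,b]$.* Suppose that $x<x'\le b$ and $h'(x)>0>h'(x')$. By (3.1), $h'\le0$ on $(-\infty,a]$, so $x>a$. Now $\lambda=\rho(x')\ge\rho(x)$, and so $K(\lambda,x)>0>K(\lambda,x')$. The set $\{y\le x':\rho(y)\le\lambda\}$ is an interval ending at $x'$. Applying (V) to $-u$ gives a contradiction.

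Let $c>1$. Since $h\le1$ on $(-\infty,m]$, a pattern $(+,-,+)$ of $h-c$ would lie in $(m,\infty)$. This contradicts Claim 1.

Let $c<1$, and suppose that $h-c$ has the pattern $(-,+,-)$, ending at $x_3$. Then $h'(x)>0>h'(x')$ for some $x<x'<x_3$. Claim 2 gives $x'>b$, and Claim 1 then makes $h$ nonincreasing on $[x',\infty)$. So $h<c$ on $[x_3,\infty)$. However, $h(x)\ge1$ as soon as $x-m$ exceeds the support of $G$. This contradiction and (P) complete the proof. □

**Proof of Theorem 2:**

We use the following factorization (Kwaśnicki and Simon [2022], Corollary 1.9 of the arXiv version, combined with Bernstein's theorem). A probability density is weakly bell-shaped if and only if it equals $\kappa*\nu$, where

- $\kappa$ is a weak limit of finite convolutions of point masses, exponential laws and reflected exponential laws, and
- $\nu$ is a mixture of $\delta_0$, exponential laws and reflected exponential laws.

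For $s\ne0$ let $e_s(x)=e^{-sx}1(sx>0)$. Call a density *elementary* if, away from 0, it is a finite sum
$$g=\sum_sA_se_s,\qquad A_s>0,\qquad \sum_{s>0}A_s=\sum_{s<0}A_s=g(0).\tag{3.2}$$
Such a $g$ is positive and continuous. It increases on $(-\infty,0]$, decreases on $[0,\infty)$, and is log-convex on each half-line.

Three lemmas are needed.

**Lemma 3.1** *Let $f_0\in\mathcal B$, and let $G_n\to G$ weakly. Every pattern of $G*f_0-cf_0$ is a pattern of $G_n*g-cg$ for some $n$ and some elementary $g$.*

**Lemma 3.2** *If $g$ is elementary and $G$ is carried by $k$ nonzero points, then $(G*g)/g$ has order $k$.*

**Lemma 3.3** *Let $g$ be elementary. Let $G$ have mean zero and a positive density $\gamma$, with $(\log\gamma)''<0$ on each open half-line. Then $G*g-cg$ never has the pattern $(+,-,+,-,+)$. For $c<1$ it does not have the pattern $(-,+,-)$.*

Part (a) follows from (P) and Lemmas 3.1 and 3.2, with $G_n=G$.

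For part (b), convolve each half of $G$ with $N(0,\tau^2)$, multiply by $e^{-\tau\mu^2}$, and restrict it to its own half-line. Weight the two results so that the total mass is one and the mean is zero. As $\tau\to0$, the masses and first moments of the halves converge, so these distributions converge weakly to $G$. They satisfy the hypotheses of Lemma 3.3. Lemma 3.1 and (P) now give the conclusion. □

**Proof of the Lemmas.**

**Lemma 3.1:**

Write $f_0=\kappa*\nu$. The law $\nu$ is a weak limit of elementary densities $g_n$. To construct them, replace the atom by a steep exponential and discretize the mixture. Then add steep terms of negligible mass to obtain continuity at 0, and renormalize. Let $\kappa_n\to\kappa$ be finite convolutions as above.

The function $G*f_0-cf_0$ is continuous. A pattern is therefore witnessed by its integrals against nonnegative continuous functions with disjoint, ordered, compact supports. By weak convergence, $\kappa_n*(G_n*g_n-cg_n)$ has the same pattern for large $n$.

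We now remove the factors of $\kappa_n$ one at a time. If $s>0$, $u$ is bounded and continuous, and $v=e_s*u$, then
$$e^{sx}v(x)=\int_{-\infty}^xe^{sy}u(y)\,dy.$$
Suppose that $v$ alternates in sign at $x_1<\dots<x_l$, and put $x_0=-\infty$. Then $u$ takes the sign of $v(x_i)$ somewhere in $(x_{i-1},x_i)$. So $u$ has the same pattern as $v$. Reflected exponentials are handled symmetrically, and shifts do not affect patterns. □

**Lemma 3.2:**

Let $G=\sum_j\pi_j\delta_{\mu_j}$ with $\mu_1<\dots<\mu_k$. Write $h=(G*g)/g$ and $D=G*g-cg$. The atoms cut the line into closed pieces
$$J_0=(-\infty,\mu_1],\qquad J_i=[\mu_i,\mu_{i+1}]\quad(1\le i<k),\qquad J_k=[\mu_k,\infty).$$

*Step 1: $D$ does not have the pattern $(-,+,-)$ on any piece.*

First take the piece containing 0. On its positive part, each ratio $g(x-\mu_j)/g(x)$ is nondecreasing. For $\mu_j>0$ this follows from the monotonicity of $g$, and for $\mu_j<0$ from its log-convexity. Symmetrically, the ratios are nonincreasing on the negative part. So $h$ falls and then rises, which excludes the pattern.

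Next take $J_i$ with $\mu_i>0$. On this piece
$$D(x)=\sum_{s>0}A_s\,(M(s)-c)\,e^{-sx}+\sum_{s<0}B_se^{-sx},\qquad M(s)=\sum_{j\le i}\pi_je^{s\mu_j},\tag{3.3}$$
where $B_s\ge0$, and $B_s=0$ if $i=k$.

The function $M$ is convex and tends to infinity. So $\{s>0:M(s)<c\}$ is either empty, in which case $D\ge0$, or an interval $(s_1,s_2)$ with $0\le s_1<s_2<\infty$. The operator $(\partial_x+s_1)(\partial_x+s_2)$ multiplies the term $e^{-sx}$ by $(s_1-s)(s_2-s)$. Consequently,
$$(\partial_x+s_1)(\partial_x+s_2)D\ge0.$$
If $D$ had the pattern $(-,+,-)$, the mean value theorem applied to $e^{s_2x}D$ would give $u=(\partial_x+s_2)D$ the pattern $(+,-)$. But $e^{s_1x}u$ is nondecreasing, a contradiction. Pieces in the negative half-line are symmetric.

*Step 2: $c<1$.* By reflection, assume that $G$ has nonnegative mean, so that $\mu_k>0$. On $J_k$, Jensen's inequality gives $M(s)\ge1$ for $s>0$. Hence $D>0$ there. In a pattern with $k+1$ minus signs, two of them would lie in the same one of the remaining $k$ pieces. This contradicts Step 1.

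*Step 3: $c>1$.* We first show that $D$ does not have the pattern $(-,+)$ on $J_k$.

- If $\mu_k>0$, then $M(0)=1<c$, so $s_1=0$. By (3.3), $(\partial_x+s_2)D\le0$, and $e^{s_2x}D$ is nonincreasing.
- If $\mu_k<0$, then $h$ is nonincreasing on $[\mu_k,0]$ and at most 1 on $[0,\infty)$.

Symmetrically, $D$ does not have the pattern $(+,-)$ on $J_0$.

Suppose that a pattern has $k+1$ plus signs, separated by minus signs at $y_1<\dots<y_k$. By Step 1 and the two statements just proved, each of the $k+1$ disjoint intervals
$$(-\infty,y_1),\ (y_1,y_2),\ \dots,\ (y_k,\infty)$$
contains an atom. There are only $k$ atoms, a contradiction. □

**Lemma 3.3:**

Write $h=(G*g)/g$. We study its critical points on $(0,\infty)$, where it is twice differentiable. For the moment, allow $G$ to be a finite measure with total mass $m$ and nonnegative first moment. Let $p=G(-\infty,0)$.

Fix $x>0$ and set
$$c=h(x),\qquad \gamma_0=\gamma(x),\qquad \lambda=-\gamma'(x)/\gamma(x).$$
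Strict log-concavity gives
$$\gamma(x+y)<\gamma_0e^{-\lambda y}\qquad(y>-x,\ y\ne0).\tag{3.4}$$

Let $D_s=G*e_s-ce_s$ and $D=\sum_sA_sD_s$, so that $D(x)=0$. On $(0,\infty)$ we have $D_s'=-sD_s+\operatorname{sgn}(s)\gamma$. At the point $x$,
$$D_s=e^{-sx}\Big(\int_{-\infty}^xe^{s\mu}\,dG(\mu)-c\Big)\quad(s>0),\qquad D_s=\int_0^\infty e^{sy}\gamma(x+y)\,dy\quad(s<0).$$
For real $\vartheta$ define
$$W_s(\vartheta)=D_s'(x)+\vartheta D_s(x)=(\vartheta-s)D_s(x)+\operatorname{sgn}(s)\gamma_0 .$$
Since $D(x)=0$, for every $\vartheta$ we have
$$g(x)h'(x)=\sum_sA_sW_s(\vartheta).\tag{3.5}$$

We record two facts about the signs of these terms.

(A) *If $c\ge p$, $s>0$ and $s\ge\vartheta\ge\lambda$, then $W_s(\vartheta)>0$.* This is clear for $s=\vartheta$. Otherwise, the negative half of $G$ contributes at most $p$ to the integral in $D_s$. Then (3.4) gives $D_s(x)<\gamma_0/(s-\lambda)$, and the claim follows.

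(B) For $\vartheta>0$, let $G^\vartheta$ be $G$ with its density on $(x,\infty)$ replaced by $\gamma_0e^{-\vartheta(\mu-x)}$. Let $M^\vartheta(s)=\int e^{s\mu}\,dG^\vartheta(\mu)$. Direct integration gives
$$W_s(\vartheta)=(\vartheta-s)e^{-sx}\big(M^\vartheta(s)-c\big),\qquad 0<s<\vartheta .$$

*Step 1: if $p\le h(x)\le m$, then $h'(x)>0$.*

Take $\theta=\gamma_0/G(x,\infty)$. The functions $\gamma(x+y)$ and $\gamma_0e^{-\theta y}$ have the same integral over $y>0$. The logarithm of their ratio is strictly concave and vanishes at 0. It must therefore be first positive and then negative. In particular $\theta>\lambda$. Also $G^\theta$ has mass $m$ and is stochastically larger than $G$.

Now consider the terms of (3.5) with $\vartheta=\theta$.

- For $s\ge\theta$, (A) gives $W_s(\theta)>0$.
- For $0<s<\theta$, we have $M^\theta(s)\ge\int(1+s\mu)\,dG^\theta\ge m\ge c$. So (B) gives $W_s(\theta)\ge0$.
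- For $s<0$, the function $e^{sy}$ is strictly decreasing. The single crossing gives $D_s(x)>\gamma_0/(\theta-s)$, so $W_s(\theta)>0$.

At least one $s$ is negative, and hence $h'(x)>0$.

From now on $G$ is the probability distribution in the lemma.

*Step 2: if $h(x)\le1$, then $h'(x)>0$.*

Only the case $h(x)<p$ remains. Let $G_+$ and $G_-$ be the restrictions of $G$ to the two half-lines. Put $G_t=G_++tG_-$ and $h_t=(G_t*g)/g$.

The quantity $h_t(x)-tp$ is positive at $t=0$ and negative at $t=1$, so it vanishes at some $t\in(0,1)$. The measure $G_t$ has positive first moment, and Step 1 gives $h_t'(x)>0$. Finally, $h-h_t=(1-t)(G_-*g)/g$ is nondecreasing on $(0,\infty)$, by log-convexity of $g$. So $h'(x)>0$.

*Step 3: if $h(x)>1$ and $h'(x)=0$, then $h''(x)<0$.*

Write $W_s=W_s(\lambda)$. These terms have the following signs.

- For $s<0$, $W_s<0$. This is immediate if $\lambda\le s$. Otherwise (3.4) gives $D_s(x)<\gamma_0/(\lambda-s)$.
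- For $s>0$ with $s\ge\lambda$, (A) gives $W_s>0$.
- For $0<s<\lambda$, $W_s$ has the sign of $M^\lambda(s)-c$, by (B).

In the last case, (3.4) shows that $G^\lambda$ is obtained from $G$ by adding mass at positive points. Its first moment is therefore nonnegative, and the convex function $M^\lambda$ is nondecreasing on $(0,\lambda)$.

Altogether, there is $s_0\ge0$ such that $(s_0-s)W_s\le0$ for all $s$, with strict inequality for $s<0$.

Differentiating the equation for $D_s'$ and using $\gamma'(x)=-\lambda\gamma_0$, we find
$$D_s''(x)+\lambda D_s'(x)=-sW_s.$$
Moreover $D(x)=D'(x)=0$, so $\sum_sA_sW_s=0$ by (3.5). Consequently,
$$g(x)h''(x)=D''(x)=\sum_sA_s(s_0-s)W_s<0 .$$

*Conclusion.* By Steps 2 and 3, $h$ has no local minimum in $(0,\infty)$. The mean of $G$ is zero, so reflection gives the same on $(-\infty,0)$. Thus $h-c$ does not have the pattern $(+,-,+)$ on either closed half-line. This excludes $(+,-,+,-,+)$ on $\mathbb R$.

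For $c<1$, Step 2 excludes $(+,-)$ on $[0,\infty)$, and by reflection $(-,+)$ on $(-\infty,0]$. This excludes $(-,+,-)$ on $\mathbb R$. □

**Proof of Theorem 3:**

(a) By (P), both $\{h>c\}$ and $\{h\ge c\}$ are unions of at most $k$ arcs for every $c$. For $c>1$ they are unions of at most $k$ intervals.

Given $t\in(0,1)$, choose $c$ with $F_0(h>c)\le t\le F_0(h\ge c)$. Grow the arcs of $\{h>c\}$ continuously until they fill the arcs of $\{h\ge c\}$ that contain them. Then grow the remaining arcs of $\{h\ge c\}$ one at a time. The number of arcs never exceeds $k$. Stop at a set $S_t$ with $F_0(S_t)=t$. For $c>1$ the same construction works with intervals. Let $S_0=\emptyset$ and $S_1=\mathbb R$.

By the Neyman–Pearson lemma,
$$\Psi(t):=F(S_t)=\max\{F(R):F_0(R)=t\}.$$
This function is continuous, concave and strictly increasing, and $\Psi(0)=0$. So $\{t:t\le q\Psi(t)\}$ is an interval $[0,t^*]$, and $S_{t^*}$ solves (1.1).

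If $\{h>1\}$ is infeasible, then $t^*<F_0(h>1)$. In that case $S_{t^*}$ is empty or its threshold exceeds 1.

(b) By the DKW inequality (Massart [1990]), with probability at least $1-\delta$ we have $2k\sup_x|F_n(x)-F(x)|\le\eta$. On this event, $|F_n(R)-F(R)|\le\eta$ for every union $R$ of at most $k$ arcs.

Let $\Pi=\Psi(t^*)$, and choose $t_1$ with $\Psi(t_1)-t_1/q=\Delta$. Then $t_1\le t^*$ and $\Delta\le\Pi$. Put $\theta=\eta/\Delta$ and $t=\theta t_1+(1-\theta)t^*$. Concavity gives
$$\Psi(t)-t/q\ge\eta,\qquad \Psi(t)\ge(1-\theta)\Pi.$$
The first inequality shows that $S_t$ satisfies the constraint in (1.2). Therefore
$$F(\hat R)\ge F_n(S_t)-\eta\ge(1-\theta)\Pi-2\eta\ge(1-3\theta)\Pi\ge\Delta/2 .$$
Together with $F_0(\hat R)\le q(F(\hat R)+\eta)$, this gives (1.3). □

**Proof of Theorem 4:**

Sufficiency is Corollary 1.1. For necessity, let $\kappa$ be the density of $-\tau(E_1+E_2+E_3)$, where $\tau>0$ and the $E_i$ are independent standard exponentials. It has a bounded continuous derivative and vanishes on $[0,\infty)$. Put $\gamma=G*\kappa$.

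For $t,\lambda,\xi>0$ and $r\ge0$, take
$$f_0\ \propto\ \kappa*(\delta_0+te_\lambda+re_{-\xi}).$$
By the factorization stated above, $f_0\in\mathcal B$. On $(0,\infty)$ the right side equals $tCe^{-\lambda x}$ with $C=(1+\lambda\tau)^{-3}$. As $t\to0$, for $x>0$,
$$tC\,h(x)\to e^{\lambda x}\Big(\gamma(x)+r\int_x^\infty e^{\xi(x-y)}\gamma(y)\,dy\Big).\tag{3.6}$$
Any fixed positive level of $tCh$ corresponds to a level of $h$ above 1 when $t$ is small. Since $h$ has order one, the limit in (3.6) is quasi-concave on $(0,\infty)$.

Taking $r=0$ shows that $e^{\lambda x}\gamma(x)$ is quasi-concave there for all $\lambda>0$. Letting $\lambda,\xi\to0$ shows the same for $\gamma(x)+r\int_x^\infty\gamma$, for all $r\ge0$. Differentiating these two families, we see that $\gamma'+\vartheta\gamma$ does not have the pattern $(-,+)$ on $(0,\infty)$ for any real $\vartheta$.

The set $\{x>0:\gamma(x)>0\}=\{x>0:G(x,\infty)>0\}$ is an interval. By what was just shown, $\gamma'/\gamma$ is nonincreasing on it. So $\gamma1_{(0,\infty)}$ is log-concave. After normalization it converges weakly to $G$ as $\tau\to0$. Hence $G$ is log-concave. □

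**Proof of Theorem 5:**

A set is feasible exactly when $F_0(R)\le q'F_1(R)$, and $q'\asymp\epsilon$. Consider the windows $V_i=[iT-T^{1/4},iT+T^{1/4}]$ for $i=1,\dots,k$. Then
$$F_1(V_i)\to1/k,\qquad F_0(V_i)=O(T^{-\alpha-3/4})=o(\epsilon).$$
So the union of the windows is feasible for large $T$, and its power tends to 1. By the proof of Theorem 3(a), the ideal region also maximizes $F_1$ among feasible sets. This proves (a).

Each component of the complement of the windows has null probability at least a constant times $T^{-\alpha}$. This is of larger order than $\epsilon$. So for large $T$ no feasible set contains such a component.

An arc that meets two windows contains one of these components. Each arc of a feasible set therefore meets at most one window, which proves (b). A half-line $[t,\infty)$ that meets a window contains the rightmost component, which proves (c). □
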